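\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\perp\!\!\!\perp}
\allowdisplaybreaks

\title{All robust models for the average Wald estimand,\\ and one bounded, efficient estimator for their union}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under no-interaction assumptions, an instrumental variable identifies the average treatment effect as the average Wald estimand. Wang and Tchetgen Tchetgen (2018) estimate it in the union of three models, and ask whether robustness can be extended to further parts of the likelihood. We show that it can, and we find all such parts, over all parameterizations. Besides three that correspond to the known models, there are exactly two one-parameter families. Neither family requires a model for the conditional treatment effect or for the instrument propensity score. We then construct a single bounded estimator that is robust to countably many working models of these five types, parametric or smooth. Under a condition on instrument strength, it is asymptotically normal and attains the nonparametric efficiency bound as soon as one working model is correct. We also show that the worst-case minimax error in a union of $K$ fully specified models has order $n^{-1/2}+\min(1,n^{-1}\log K)$.
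\end{abstract}

\section{Introduction}

When treatment is not randomized, treated and untreated subjects may differ in ways that the recorded covariates do not capture. An instrumental variable (IV) offers a way around this problem, since it shifts the treatment while having no other link to the outcome. If unmeasured confounders do not modify both the effect of the instrument and the effect of the treatment, the average treatment effect (ATE) equals the mean of the covariate-specific Wald ratio (Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021). With many covariates, this average Wald estimand cannot be estimated without modelling some part of the observed data law. One would like to have as many choices for that part as possible, and to be protected when only one choice turns out to be right.

Wang and Tchetgen Tchetgen (2018), hereafter WT, provide three choices. Their Theorem 6 gives an estimator that is consistent and asymptotically normal (CAN) when any one of three parametric models holds, and efficient when all three do. In their Section 4.5 they point out that this conclusion depends on how the influence function is parameterized, and they leave open whether more components of the likelihood can be accommodated.

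Later work has mainly replaced the parametric models by flexible ones, under smoothness or product-rate conditions, and has allowed non-binary instruments (Ai et al., 2018; Syrgkanis et al., 2019; Levis et al., 2024; Dong et al., 2025; Chen and Cui, 2026). The result closest to the open question is the bias formula of Chen et al.\ (2025, Proposition 3.1). A fourth choice can be read from it: the conditional means of the outcome and the treatment, together with the conditional covariance of the treatment and the instrument. We are not aware of a fifth, or of any description of the possible choices. A separate literature allows several working models for the same two components (e.g.\ Han and Wang, 2013), but does not enlarge the set of components.

In this paper we settle the question. First, we show that there is a continuum of choices, and we list them all (Theorem \ref{thm:class}). The list is complete over all parameterizations: any component that it does not cover rules out uniformly consistent estimation, even when that component is known not to vary with the covariates (Theorem \ref{thm:nec}). Second, we construct one estimator that is CAN, with the efficient influence function, in a countable union of working models drawn from the whole list (Theorems \ref{thm:bound} and \ref{thm:main}). The union may contain the three models of WT, and nothing is assumed about the models that are wrong. Third, we determine how the attainable error grows with the number of models (Theorem \ref{thm:K}).

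Several of our tools are borrowed. The link between robustness and convex or flat submodels appears in Amari and Kawanabe (1997) and Ying (2024), and our impossibility argument follows Robins and Ritov (1997). Fitting nuisance functions so that a bias term vanishes is the idea of Vermeulen and Vansteelandt (2015), Benkeser et al.\ (2017) and van der Laan et al.\ (2024); Kim et al.\ (2022) calibrate against a whole class of propensity models. We carry out the calibration by defensive forecasting (Vovk et al., 2005; Chernov et al., 2010), inside an online one-step estimator (Luedtke and van der Laan, 2016).

Section \ref{sec:frame} sets out notation. Section \ref{sec:class} characterizes the robust models, and Section \ref{sec:est} develops the estimators. Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Framework and notation}\label{sec:frame}

We observe $n$ independent copies of $(X,Z,D,Y)$, where $X\in\R^d$ holds the covariates, the instrument $Z$ and the treatment $D$ are binary, and $Y$ is the outcome. Write $p_z^Y(X)=E[Y\mid Z=z,X]$, $p_z^D(X)=E[D\mid Z=z,X]$ and $\delta^D=p_1^D-p_0^D$. The conditional and average Wald estimands are
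\[
\delta(X)=\frac{p_1^Y(X)-p_0^Y(X)}{\delta^D(X)},\qquad \Delta=E\,\delta(X).
\]
Suppose that the potential outcomes do not depend on the instrument, and that an unmeasured $U$ satisfies $Z\ind U\mid X$ and $Y(j)\ind(D,Z)\mid(X,U)$ for $j=0,1$. By Theorem 1 of WT, $\Delta$ is then the ATE if either $E[D\mid Z=1,X,U]-E[D\mid Z=0,X,U]$ or $E[Y(1)-Y(0)\mid X,U]$ is free of $U$. Our results concern $\Delta$ as a functional of the observed data law, so they apply under either condition.

With $\pi(X)=P(Z=1\mid X)$, the three models of WT specify parametric forms for
\[
\M_1:\ \delta,\ \delta^D,\ p_0^Y,\ p_0^D;\qquad \M_2:\ \delta^D,\ \pi;\qquad \M_3:\ \delta,\ \pi .
\]

To avoid committing to a parameterization, we work with raw moments. Let
\[
W=(Y,D,Z,YZ,DZ)^T,\qquad \nu(X)=E[W\mid X].
\]
For $v=(v_Y,v_D,v_Z,v_{YZ},v_{DZ})^T\in\R^5$ and $t\in\R$, define the following functions of $v$:
\begin{gather*}
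\mu=v_Y,\quad m=v_D,\quad \pi=v_Z,\quad A=v_{YZ}-\mu\pi,\quad C=v_{DZ}-m\pi,\quad \delta=A/C,\\
\omega_t=\mu+(t-m)\delta,\qquad \kappa_t=v_{DZ}-t\pi=C+(m-t)\pi .
\end{gather*}
We abbreviate $C\{\nu(X)\}$ to $C(X)$, and likewise for the others. This agrees with the earlier meaning of $\delta(X)$ and $\pi(X)$. Thus $m(X)$ is the treatment propensity score, $C(X)=\operatorname{cov}(D,Z\mid X)$ equals $\pi(1-\pi)\delta^D$, and $\omega_0=p_0^Y-\delta p_0^D$. Where $C(v)\ne0$, put
\[
\varphi(w,v)=\delta(v)+\nabla\delta(v)^T(w-v).
\]
Differentiation gives
\[
\varphi\{W,\nu(X)\}-\Delta=\frac{Z-\pi(X)}{C(X)}\{Y-\omega_0(X)-\delta(X)D\}+\delta(X)-\Delta .
\]
This is the nonparametric efficient influence function found in Theorem 5 of WT. We denote it by $EIF$.

Throughout, $|\cdot|$ is the Euclidean norm and $\Pi_S$ is the projection onto a closed convex set $S$. We consider the class $\mathcal P$ of laws such that, almost surely,
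\begin{equation}\label{eq:P}
E[\,|W|^2\mid X]\le B^2,\qquad |C(X)|\ge\epsilon ,
\end{equation}
for known constants $B\ge2$ and $0<\epsilon\le1/4$. For binary $Y$ we take $B^2=5$. The second inequality is a quantitative form of the positivity assumption of WT. Let $\B=\{v:|v|\le B\}$, so that $\nu(X)\in\B$. The letter $c$ denotes positive constants that depend only on $(B,\epsilon)$ and may change from line to line.

\section{Characterization of robust models}\label{sec:class}

A working model confines $\nu(x)$ to a subset of $\R^5$, and lets it vary arbitrarily with $x$ inside that subset. Rapid variation cannot be seen in a finite sample, so the Wald ratio should commute with averaging over the subset. This motivates a definition. A \emph{Wald flat} is an affine subspace $F\subset\R^5$, not contained in $\{C=0\}$, such that $\delta$ agrees with an affine function on $F\cap\{C\neq0\}$.

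Table \ref{tab:flats} lists five types. Each row holds some components at values $a=(a_1,a_2)$ or $a=(a_1,a_2,a_3)$. The residuals in the row are affine in $W$. Replacing $W$ by $v$ and setting them to zero therefore defines an affine subspace of $\R^5$, which we call the flat of that type.

\begin{table}[ht]
\centering\small
\caption{The maximal Wald flats. Types 4 and 5 are indexed by $t\in\R$ and $\tau\ne0$.}\label{tab:flats}
\medskip
\begin{tabular}{clll}
\toprule
Type & Components equal to $a$ & Residuals with mean zero & $\delta$ is the mean of\\
\midrule
1 & $\delta,\ \omega_0$ & $Y-a_2-a_1D,\quad Z(Y-a_2-a_1D)$ & $a_1$\\[4pt]
2 & $\pi,\ C$ & $Z-a_1,\quad (Z-a_1)D-a_2$ & $(Z-a_1)Y/a_2$\\[4pt]
3 & $\pi,\ \delta$ & $Z-a_1,\quad (Z-a_1)(Y-a_2D)$ & $a_2$\\[4pt]
4 & $m,\ \omega_t,\ \kappa_t$ & $D-a_1,\quad Z(D-t)-a_3,$ & $\dfrac{(a_1-t+a_3Z)(Y-a_2)}{(a_1-t)^2+a_3^2}$\\
  & & $\{(a_1-t)Z-a_3\}(Y-a_2)$ & \\[4pt]
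5 & $m,\ \delta-\tau\pi,\ \mu+\tau C$ & $D-a_1,\quad Y+\tau Z(D-a_1)-a_3,$ & $a_2+\tau Z$\\
  & & $Z\{Y-a_3-a_2(D-a_1)\}$ & \\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:class}
Let $C(v_0)\neq0$, and in each row of Table \ref{tab:flats} let $a$ be the value of the components at $v_0$.
\begin{itemize}
\item[(i)] Each resulting flat is a Wald flat. Its intersection with $\{C\neq0\}$ is the set where the listed components equal $a$. Flats of types 1--3 have dimension three, and flats of types 4 and 5 have dimension two. None of these flats contains another.
\item[(ii)] Every Wald flat through $v_0$ is contained in one of them.
\end{itemize}
\end{theorem}

Types 2 and 3 correspond to $\M_2$ and $\M_3$. Type 1 is the part of $\M_1$ that is modelled by Okui et al.\ (2012). Type 4 with $t=m$ fixes $(m,\mu,C)$, which is the fourth choice mentioned in the Introduction. The other members of type 4, and all of type 5, appear to be new. Section \ref{sec:simple} interprets them.

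We next show that nothing outside the table can be used. Let $Y$ be binary, and let $\mathcal Q$ be a non-empty open set of strictly positive distributions of $(Y,D,Z)$ on which $|C|\ge\epsilon$. A \emph{component} of the likelihood is any map $\eta$ defined on $\mathcal Q$, such as a group of coordinates in some parameterization. Its \emph{intercept-only model} $\M_\eta$ consists of the laws under which $X$ is uniform on $[0,1]$, the conditional law $Q_x$ of $(Y,D,Z)$ lies in $\mathcal Q$, and $\eta(Q_x)$ does not depend on $x$. A regression model for $\eta$ with unrestricted intercepts contains $\M_\eta$.

\begin{theorem}\label{thm:nec}
\begin{itemize}
\item[(i)] Suppose that some estimator of $\Delta$ is uniformly consistent over $\M_\eta$. Then, for each level set of $\eta$, the moment vectors $E_QW$ of its members $Q$ lie in a single flat from Table \ref{tab:flats}.
\item[(ii)] If $\mathcal Q$ is convex, the converse holds. Moreover, one estimator has mean absolute error at most $cn^{-1/2}$ over $\M_\eta$ for all such $\eta$ simultaneously.
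\end{itemize}
\end{theorem}

\begin{remark}\label{rem:causal}
The obstruction in (i) remains under the causal assumptions. Let $\mathcal Q$ be a small ball around the law in which $Z$ is a fair coin, $P(D=1\mid Z)=1/4+Z/2$, and $Y$ is an independent fair coin. Every member of $\mathcal Q$ arises from a randomized instrument without defiers. Take $U$ to be the compliance type, and set the unobserved mean outcomes of always takers and never takers so that each type has average effect $\delta$. The identifying assumptions of Section \ref{sec:frame} then hold.
\end{remark}

\section{Bounded and efficient estimation in the union of robust models}\label{sec:est}

We first describe estimators tailored to individual new models, and then one estimator for all five types.

\subsection{Estimation under the new models}\label{sec:simple}

Factor the law of $(D,Z)$ with the treatment first, and let $\pi_j(X)=P(Z=1\mid D=j,X)$. Since $\kappa_0=m\pi_1$ and $\kappa_1=-(1-m)\pi_0$, type 4 with $t=0$ or $t=1$ amounts to modelling
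\[
(m,\ \pi_1,\ \omega_0)\qquad\text{or}\qquad(m,\ \pi_0,\ \omega_1).
\]
If $E[Y(1)-Y(0)\mid X,U]$ is free of $U$, then $E[Y\mid Z,X]=E[Y(0)\mid X]+\delta(X)E[D\mid Z,X]$, and hence $\omega_j(X)=E[Y(j)\mid X]$. For binary $Y$ each triple can take any value in $(0,1)^3$, so three logistic models never contradict one another. Each triple leaves both $\delta(X)$ and $\pi(X)$ unspecified, and with them $\mu(X)$ and $C(X)$. None of the four earlier models need hold.

For $t=0$ we have
\[
E[\{Z-\pi_1(X)\}\{Y-\omega_0(X)\}\mid X]=0,\qquad \Delta=E\left[\frac{Y-\omega_0(X)}{m(X)}\right].
\]
One may therefore fit $m$ and $\pi_1$ by maximum likelihood, solve
$\Pn\, h(X)\{Z-\hat\pi_1(X)\}\{Y-\omega_0(X;\beta)\}=0$ for $\hat\beta$, and report $\Pn\{Y-\omega_0(X;\hat\beta)\}/\hat m(X)$. Here $\Pn$ is the sample average and $h$ has the dimension of $\beta$. These estimating equations are unbiased, and the rank condition for $\beta$ is that $E[h\,(C/m)\,\partial\omega_0/\partial\beta^T]$ be non-singular. The case $t=1$ is symmetric.

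Type 5 combines a model for $m$ with a type 1 model for the modified outcome $Y+\tau Z\{D-m(X)\}$. That outcome has conditional mean $\mu+\tau C$ and conditional Wald ratio $\delta+\tau(1-\pi)$.

\subsection{A sequential estimator}\label{sec:seq}

Working models of different types need not be compatible, so they cannot all be substituted into $EIF$. We instead build one forecast of $\nu(X_i)$ from the earlier observations, and let every working model bet against it. The forecast is chosen so that the total capital of the bettors cannot grow in expectation. Bets of one kind force the forecast towards each correct flat. Bets of a second kind remove the remaining first-order bias.

A \emph{working set} $L$ assigns to each $x$ a closed convex set $L(x)\subset\R^5$ that meets $\B$, with $\Pi_{L(x)}v$ measurable in $x$. Note that $|\Pi_{L(x)}v|\le3B$ for $v\in\B$. We call $L$ \emph{strong} if $|C|\ge\epsilon$ on $L(x)$ for every $x$. A \emph{library} is a fixed sequence $L_1,L_2,\ldots$ of working sets. The odd positions will hold discretized working models. The even positions always hold the singletons $\{f(x)\}$, where $f$ runs through the $\B$-valued step functions built from finitely many rational boxes and rational values. These approximate $\nu$ in mean square under every law in $\mathcal P$. Put $L_0(x)=\R^5$.

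Define
\[
\chi(v)=\min\{1,(4|C(v)|/\epsilon-1)_+\},\qquad
G(v)=\frac{C(v)\nabla A(v)-A(v)\nabla C(v)}{\max\{C(v)^2,\epsilon^2/64\}} .
\]
Both are Lipschitz on bounded sets. The weight $\chi$ is 0 when $|C|\le\epsilon/4$ and 1 when $|C|\ge\epsilon/2$, and $G=\nabla\delta$ when $|C|\ge\epsilon/8$. The \emph{test functions} are, for $v\in\B$,
\begin{align}
g_k(x,v)&=\Pi_{L_k(x)}v-v, && k\ge1,\label{eq:g1}\\
g_{k,l}(x,v)&=\chi(v)\{G(\Pi_{L_k(x)}v)-G(\Pi_{L_l(x)}v)\}, && k,l\ge0.\label{eq:g2}
\end{align}
They are continuous in $v$ and bounded by $c$. List them as $g^{(1)},g^{(2)},\ldots$ in order of the largest library index involved. For $k\geq1$, those involving only $L_0,\ldots,L_k$ are then among the first $5k^2$. For $j\ge1$ and non-zero integers $q$, set
\[
h_{jq}=\frac1{4B}\,\frac{(q/n)g^{(j)}}{\max\{1,|(q/n)g^{(j)}|\}},\qquad w_{jq}=\frac1{6j^2q^2},\qquad T_0(j,q)=1 .
\]
The weights $w_{jq}$ sum to less than one. For $i=1,\ldots,n$, proceed as follows.
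\begin{enumerate}
\item Form $H_i(v)=\sum_{j,q}w_{jq}T_{i-1}(j,q)h_{jq}(X_i,v)$, and let the forecast $\hat\nu_i\in\B$ solve
\begin{equation}\label{eq:fix}
v=\Pi_\B\{v+H_i(v)\}.
\end{equation}
\item With $h=h_{jq}(X_i,\hat\nu_i)$ and $\zeta=h^T(W_i-\hat\nu_i)$, update
\[
T_i(j,q)=T_{i-1}(j,q)\,\frac{1+\zeta+\zeta^2/2}{1+4B^2|h|^2}.
\]
\end{enumerate}
The numerator in step 2 is taken from Catoni (2012), and lets us work with second moments only. For any data, $T_{i-1}(j,q)$ is bounded in $(j,q)$. Hence the series $H_i$ converges uniformly and is continuous, and \eqref{eq:fix} has a solution by Brouwer's theorem. The solution can be chosen measurably, because a function that is measurable in the data and continuous on a compact set has a measurable minimizer (Aliprantis and Border, 2006, Theorem 18.19).

Let $\tilde\delta(x)$ be any pilot estimate of $\delta(x)$, truncated at $\pm(B+B^2)/\epsilon$. It may use the whole sample, or simply be zero. Our estimator is
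\begin{equation}\label{eq:est}
\hat\Delta=\frac1n\sum_{i=1}^n\xi_i,\qquad
\xi_i=\chi(\hat\nu_i)\,\varphi(W_i,\hat\nu_i)+\{1-\chi(\hat\nu_i)\}\,\tilde\delta(X_i),
\end{equation}
where the first term is zero if $\chi(\hat\nu_i)=0$.

\subsection{Multiple robustness and efficiency}

We begin with a finite-sample bound. For working sets $L$ and $F$, let
\[
\rho(L,F)^2=E\sup_{v\in\B}|\Pi_{L(X)}v-\Pi_{F(X)}v|^2 .
\]
Given $F$, let $N(u)$ be the least $k\geq1$ with $\rho(L_k,F)\le u$, or $\infty$ if there is none. Put $\ell_n(u)=\log\{2nN(u)\}$ and
\begin{align*}
R_n&=\inf_{1/n\le s\le1}\left\{s^2+\frac{\ell_n(s)}n+\frac1{\sqrt n}\int_{1/(4n)}^s\ell_n(u)^{1/2}\,du\right\},\\
R_n'&=\inf_{k:\ L_k\text{ strong}}\left\{E\dist^2\{\nu(X),L_k(X)\}+\frac{\log(2nk)}n\right\}.
\end{align*}
The first quantity measures how well the library approximates $F$. The second measures how well it certifies the strength of the instrument.

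\begin{theorem}\label{thm:bound}
Let the law belong to $\mathcal P$. Let $F$ be any working set such that, almost surely, $F(X)$ is a Wald flat containing $\nu(X)$.
\begin{itemize}
\item[(i)] For every $n$, $E|\hat\Delta-\Delta|\le c\,(n^{-1/2}+R_n+R_n')$.
\item[(ii)] Suppose that $R_n=o(n^{-1/2})$, and that either $R_n'=o(n^{-1/2})$ or $\Pn(\tilde\delta-\delta)^2=O_p(1/n)$. Then
\begin{equation}\label{eq:lin}
\hat\Delta=\Delta+\Pn EIF+o_p(n^{-1/2}),
\end{equation}
and the sample variance of $\xi_1,\ldots,\xi_n$ is consistent for $E[EIF^2]$.
\end{itemize}
\end{theorem}

The estimator does not use $F$, and the type of $F(x)$ may change with $x$.

We now turn to working models. A \emph{working model} selects a row of Table \ref{tab:flats} and a class of functions $\theta(x)$. For types 1--3, $\theta(x)=a(x)$. For types 4 and 5, $\theta(x)$ also contains the index $t(x)$ or $\tau(x)$, with values in a prescribed compact set. The index may thus be unknown and may depend on $x$. For type 4 one may also prescribe $t=m$. The model is \emph{correct} if, for some $\theta_0$ in the class, the components of $\nu(X)$ are almost surely those given by $\theta_0(X)$. We allow two kinds of class:
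\begin{itemize}
\item a parametric family $\theta(x;\beta)$, $\beta\in\R^p$, such that, if it is correct at $\beta_0$, $E|\theta(X;\beta)-\theta(X;\beta_0)|^2=O(|\beta-\beta_0|^2)$ as $\beta\to\beta_0$;
\item when $X\in[0,1]^d$, a H\"older ball of smoothness $\alpha>d/2$.
\end{itemize}
Our main result is the following.

\begin{theorem}\label{thm:main}
For any countable collection of working models of types 1--5, there is a library with the following property. Let the law belong to $\mathcal P$. Suppose that at least one working model is correct, and that one of these conditions holds:
\begin{itemize}
\item[(a)] that model is of type 2, or of type 4 with $t=m$;
\item[(b)] that model is of type 3, 4 or 5, and $\delta^D(X)$ does not change sign;
\item[(c)] that model is of any type, and $\Pn(\tilde\delta-\delta)^2=O_p(1/n)$.
\end{itemize}
Then \eqref{eq:lin} holds. In particular, $\hat\Delta$ is CAN with asymptotic variance $E[EIF^2]$, which the sample variance of the $\xi_i$ estimates consistently.
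\end{theorem}

To compare with Theorem 6 of WT, include $\M_1$, $\M_2$ and $\M_3$ in the collection, and let $\tilde\delta$ be their doubly robust g-estimate of $\delta$. Under their regularity conditions its parameter is root-$n$ consistent in $\M_1\cup\M_3$, so (c) holds there. Condition (a) holds in $\M_2$. Within $\mathcal P$, Theorem \ref{thm:main} thus retains their union model and adds any number of models of types 4 and 5. It also attains the variance $E[EIF^2]$ when only one model is correct, whereas their guarantee of efficiency requires all three.

\begin{remark}
For binary $Y$, truncating $\hat\Delta$ to $[-1,1]$ gives a bounded estimator. It inherits Theorem \ref{thm:bound}(i) when $|\Delta|\le1$, and \eqref{eq:lin} when $|\Delta|<1$.
\end{remark}

\begin{remark}\label{rem:simpson}
The term $R_n'$ cannot be dropped from Theorem \ref{thm:bound}(i), even if $\delta^D>0$. Write $\bar y=2y-1$, and similarly $\bar d$ and $\bar z$. For $\sigma=\pm1$ and $b\in\{0,1/2\}$, consider the distribution $\{1+\sigma(\bar z-\bar d-b\bar y)/4\}/8$ on $\{0,1\}^3$. It has $C=1/64$, $\delta=b$ and $\omega_0=(1-b)/2$, so both signs lie in one flat of type 1. Yet its average over $\sigma$ is uniform, whatever the value of $b$. By the argument in Appendix \ref{app:nec}, the intercept-only model of type 1 admits no uniformly consistent estimator when $\epsilon\le1/64$. This is an instance of Simpson's paradox.
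\end{remark}

\subsection{Discussions on the extent of multiple robustness}

Theorem \ref{thm:class} explains why a search over the usual parameterizations reveals at most four models. Take any variation independent parameterization that has $\pi$ as a coordinate, and fix a law. Consider the groups of coordinates whose level set through this law lies in a Wald flat. If a group includes $\pi$, its level set lies in the flat of type 2 or 3, by the first case in Appendix \ref{app:class}. Otherwise its level set contains a fixed second law, obtained by changing $\pi$ alone. Two points with different values of $\pi$ lie together in at most two flats of the table. Indeed, the slope of $v_{DZ}$ against $\pi$ determines $t$, and the slope of $\delta$ against $\pi$ selects either type 1 or a single $\tau$.

Robins et al.\ (2007) raised the question of robustness to arbitrarily many models. In our setting its cost can be determined up to constants. Call a working model \emph{simple} if its class contains one function. Let $r(n,K)$ be the supremum, over collections of $K$ simple models of types 2--5, of
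\[
\inf_{\check\Delta}\ \sup_P\ E_P|\check\Delta-\Delta| .
\]
Here $\check\Delta$ is any estimator, and $P$ ranges over the laws in $\mathcal P$ that have binary $Y$, have $\delta^D>0$, and satisfy at least one of the $K$ models.

\begin{theorem}\label{thm:K}
Let $\epsilon\le1/16$. For all $n\ge1$ and $K\ge2$, up to factors depending only on $\epsilon$,
\[
r(n,K)\asymp\frac1{\sqrt n}+\min\left(1,\frac{\log K}n\right).
\]
The lower bound holds even if all $K$ models must be of one prescribed type.
\end{theorem}

Thus the root-$n$ rate can be guaranteed exactly when $\log K=O(\sqrt n)$. The second term is analogous to the cost of unknown support in sparse regression (Cai and Guo, 2017).

\section{Discussion}\label{sec:disc}

The robustness available for the average Wald estimand is governed by the affine subspaces on which the Wald ratio is affine. Three maximal ones correspond to the models of WT. All the others require a model for the treatment propensity score, and together they form two one-parameter families. The proofs of Theorems \ref{thm:class} and \ref{thm:bound} do not use that $Z$ and $D$ are binary. These two results therefore apply to $E\{\operatorname{cov}(Y,Z\mid X)/\operatorname{cov}(D,Z\mid X)\}$ for real-valued variables, and so to the generalized Wald estimands of Dong et al.\ (2025) and Chen et al.\ (2025) with a fixed weighting function.

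Some limitations should be stated. Unlike the estimator of WT, ours takes the constants in \eqref{eq:P} as inputs. It involves an infinite series and a five-dimensional fixed point for each observation, and we have not studied it numerically. The error bound in Theorem \ref{thm:bound} is uniform, but the normal approximation is proved at each fixed law. Efficiency refers to the nonparametric bound, which an estimator that exploits one particular model may improve on. Finally, Theorem \ref{thm:nec} concerns uniform consistency, and does not exclude pointwise results in other models.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{thm:class}}\label{app:class}

(i) Work on $\{C\ne0\}$, and write $E_v$ for the operation of replacing $W$ by $v$ in an affine function of $W$. We compute the residual means row by row, each time assuming that the preceding residuals have mean zero.

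For type 1, the first equation is $\mu=a_2+a_1m$, and the second mean is then $C(\delta-a_1)$. For types 2 and 3, the first equation is $\pi=a_1$, and the second means are $C-a_2$ and $C(\delta-a_2)$. For type 5, the first two equations are $m=a_1$ and $\mu+\tau C=a_3$, and the third mean is $C(\delta-\tau\pi-a_2)$. For type 4 we use the identities
\begin{equation}\label{eq:id4}
E_v(Y-\omega_t)=(m-t)\delta,\qquad E_v\{Z(Y-\omega_t)\}=\kappa_t\delta .
\end{equation}
The first two equations are $m=a_1$ and $\kappa_t=a_3$. By \eqref{eq:id4}, the third mean is then
$(\omega_t-a_2)\{(m-t)\pi-\kappa_t\}=-C(\omega_t-a_2)$.

Each flat therefore meets $\{C\ne0\}$ in the stated level set. The last column of the table is immediate for types 1, 2, 3 and 5. For type 4 it follows from \eqref{eq:id4}, and the denominator is positive because $C=a_3-(a_1-t)\pi\neq0$. The entries of that column are affine in $W$, so each flat is a Wald flat.

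The functions $(\mu,m,\pi,C,\delta)$ form a coordinate system on $\{C\ne0\}$. This gives the dimensions, and shows that types 1--3 are distinct. On a flat of type 4, $(\pi,\delta)$ are free coordinates and $t$ is the slope of $v_{DZ}$ against $\pi$. On a flat of type 5, $(\pi,C)$ are free coordinates and $\delta$ is an affine function of $\pi$ with slope $\tau\neq0$. These flats are therefore all distinct. Both $\pi$ and $\delta$ vary on each of them, so none lies in a flat of type 1, 2 or 3.

(ii) Let $F=v_0+V$ be a Wald flat, and use the subscript 0 for the values of $A$, $C$, $m$ and $\delta$ at $v_0$. Let $\dot\mu,\dot m,\dot\pi,\dot A,\dot C,\dot\delta$ be the differentials at $v_0$, regarded as linear forms on $V$. On $F$ we have
\[
A=A_0+\dot A-\dot\mu\dot\pi,\qquad C=C_0+\dot C-\dot m\dot\pi,\qquad A=(\delta_0+\dot\delta)\,C .
\]
The last equation holds near $v_0$, and hence as a polynomial identity on $V$. Its terms of degree three and two give
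\begin{equation}\label{eq:poly}
\dot\delta\,\dot m\,\dot\pi=0,\qquad \dot\delta\,\dot C+\dot\pi(\dot\mu-\delta_0\dot m)=0 .
\end{equation}
A product of linear forms vanishes on a real vector space only if one factor does. There are three cases.

\emph{Case $\dot\pi=0$.} Then $\dot C=0$ or $\dot\delta=0$, so $F$ lies in the flat of type 2 or type 3.

\emph{Case $\dot\pi\neq0$ and $\dot\delta=0$.} Then $\dot\mu=\delta_0\dot m$. So $\delta$ and $\mu-m\delta$ are constant on $F$, which is type 1.

\emph{Case $\dot\pi\ne0$ and $\dot\delta\ne0$.} Then $\dot m=0$, so $C$ is affine on $F$, and $\dot\delta\dot C=-\dot\pi\dot\mu$. The product $\dot\delta\dot C$ vanishes on the kernel of $\dot\pi$, so one of its factors is a multiple of $\dot\pi$. If $\dot C=(t-m_0)\dot\pi$ for some $t$, then $\dot\mu=-(t-m_0)\dot\delta$. So $m$, $\kappa_t$ and $\omega_t$ are constant, which is type 4. If $\dot\delta=\tau\dot\pi$, then $\tau\ne0$ and $\dot\mu=-\tau\dot C$, which is type 5. \qed

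\subsection{Proof of Theorem \ref{thm:nec}}\label{app:nec}

(i) Write $\delta(Q)$ for $\delta(E_QW)$. Let $Q_0,\ldots,Q_J$ lie in one level set of $\eta$, and let $\lambda_0,\ldots,\lambda_J$ be probabilities such that $\bar Q=\sum_j\lambda_jQ_j\in\mathcal Q$. We claim that
\begin{equation}\label{eq:aff}
\delta(\bar Q)=\sum_j\lambda_j\delta(Q_j).
\end{equation}
The law $\bar P$ with $Q_x\equiv\bar Q$ belongs to $\M_\eta$. Now divide $[0,1]$ into $n^3$ equal cells, and independently for each cell let $Q_x=Q_j$ on it with probability $\lambda_j$. Every law drawn in this way belongs to $\M_\eta$. Its value of $\Delta$ converges in probability to the right side of \eqref{eq:aff}, by the law of large numbers.

Given covariates that fall in distinct cells, the responses averaged over the draw are independent with law $\bar Q$. Two covariates share a cell with probability at most $1/n$. So the averaged law of the sample is within $1/n$ of $\bar P^n$ in total variation. A uniformly consistent estimator must then converge under $\bar P^n$ to both sides of \eqref{eq:aff}, which proves the claim.

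Let $F$ be the affine hull of the moment vectors of the level set. Choose $Q_0,\ldots,Q_J$ in the level set whose moment vectors are an affine basis of $F$, and let $f$ be the affine function on $F$ that equals $\delta$ at these vectors. Since $\mathcal Q$ is open, \eqref{eq:aff} holds for all probabilities near $(1,0,\ldots,0)$. Hence the polynomial $A-fC$ vanishes on a non-empty relatively open subset of $F$, and so on all of $F$. Thus $F$ is a Wald flat, and Theorem \ref{thm:class}(ii) applies.

(ii) We use Theorem \ref{thm:bound}(i), which is proved below independently. Let $L_1$ be the closure of $\{E_QW:Q\in\mathcal Q\}$. It is convex and strong, so $R_n'\le\log(2n)/n$. Projections onto affine subspaces that meet $\B$ are affine maps, and they form a bounded subset of a 30-dimensional space. These subspaces therefore have a $2^{-r}$-net for $\rho$ with at most $c\,2^{30r}$ members. List such nets for $r=1,2,\ldots$ in the remaining odd positions. For every $F$ that is a constant flat meeting $\B$, we get $\log N(u)\le c\log(2/u)$ for $u\leq1$. Taking $s=n^{-1/2}$ gives $R_n\le c\log(2n)/n$. \qed

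\subsection{Properties of the forecasts}

Write $\nu_i=\nu(X_i)$, and let $E_i$ denote expectation given $X_i$ and the first $i-1$ observations. The forecast $\hat\nu_i$ is a function of these variables, and $E_iW_i=\nu_i$. Both lemmas hold for every law in $\mathcal P$.

\begin{lemma}\label{lem:cal}
Let $U_j=\sum_ig^{(j)}(X_i,\hat\nu_i)^T(\nu_i-\hat\nu_i)$ and $V_j=E\sum_i|g^{(j)}(X_i,\hat\nu_i)|^2$. Then
\[
E|U_j|\le c\,\{(V_j+1/n)\log(2nj)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
For a pair $(j,q)$, put
\[
h_i=h_{jq}(X_i,\hat\nu_i),\quad \zeta_i=h_i^T(W_i-\hat\nu_i),\quad \bar\zeta_i=h_i^T(\nu_i-\hat\nu_i),\quad\gamma_i=4B^2|h_i|^2,\quad f_i=\frac{1+\zeta_i+\zeta_i^2/2}{1+\gamma_i}.
\]
Then $f_i>0$, $E_i\zeta_i=\bar\zeta_i$, $E_i\zeta_i^2\le\gamma_i\le1/4$ and $|\bar\zeta_i|\le1/2$. It follows that
\[
E_if_i\le\frac{1+\bar\zeta_i+\gamma_i/2}{1+\gamma_i}\le1+\bar\zeta_i .
\]
Equation \eqref{eq:fix} implies $H_i(\hat\nu_i)^T(v-\hat\nu_i)\le0$ for all $v\in\B$, and in particular for $v=\nu_i$. Therefore
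\[
E_i\sum_{j,q}w_{jq}T_i(j,q)\le\sum_{j,q}w_{jq}T_{i-1}(j,q)+H_i(\hat\nu_i)^T(\nu_i-\hat\nu_i)\le\sum_{j,q}w_{jq}T_{i-1}(j,q),
\]
and so $E\,T_n(j,q)\le1/w_{jq}$ for every pair.

In the other direction, $(1+\zeta+\zeta^2/2)(1-\zeta+\zeta^2/2)=1+\zeta^4/4\ge1$. Hence
\[
E_i(1/f_i)\le(1+\gamma_i)(1-\bar\zeta_i+\gamma_i/2)\le\exp(-\bar\zeta_i+3\gamma_i/2).
\]
With $S_{jq}=\sum_i(\bar\zeta_i-3\gamma_i/2)$, iterated conditioning gives $E\{e^{S_{jq}}/T_n(j,q)\}\le1$. By the Cauchy--Schwarz inequality, $Ee^{S_{jq}/2}\le w_{jq}^{-1/2}$. Jensen's inequality then yields
\begin{equation}\label{eq:S}
E(S_{jq})_+\le2\log(1+w_{jq}^{-1/2})\le\log(24j^2q^2).
\end{equation}

Take $q\ge1$, and write $\lambda=q/n$ and $g=g^{(j)}(X_i,\hat\nu_i)$. We have $|4Bh_i-\lambda g|=(\lambda|g|-1)_+\le\lambda^2|g|^2$ and $\gamma_i\le\lambda^2|g|^2/4$. Since $|\nu_i-\hat\nu_i|\le2B$,
\[
\lambda U_j\le4B\Big\{(S_{jq})_++\lambda^2\sum_i|g^{(j)}(X_i,\hat\nu_i)|^2\Big\}.
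\]
The pair $(j,-q)$ bounds $-\lambda U_j$ in the same way. By \eqref{eq:S},
\[
E|U_j|\le4B\{2\lambda^{-1}\log(24j^2q^2)+\lambda V_j\}.
\]
Let $\ell=\log(2nj)$ and $V'=V_j+1/n$, and choose the non-random value $q=\lceil n(\ell/V')^{1/2}\rceil$. Then $q\le n^{3/2}\ell^{1/2}+1$, so $\log(24j^2q^2)\le c\ell$. Also $(\ell/V')^{1/2}\le\lambda\le(\ell/V')^{1/2}+1/n$. Finally $V_j\le cn$, so $V_j/n\le cV_j^{1/2}$. Substitution proves the lemma.
\end{proof}

For a test function that involves only $L_0,\ldots,L_k$, we have $j\le5k^2$. The logarithm in Lemma \ref{lem:cal} may then be replaced by $\log(2nk)$.

\begin{lemma}\label{lem:track}
For every $k\ge1$,
\[
E\sum_i\dist^2\{\hat\nu_i,L_k(X_i)\}\le c\,[\,nE\dist^2\{\nu(X),L_k(X)\}+\log(2nk)\,].
\]
\end{lemma}

\begin{proof}
Write $\Pi$ for $\Pi_{L_k(X_i)}$, and let $g=\Pi\hat\nu_i-\hat\nu_i$ and $e=|\nu_i-\Pi\nu_i|$. Convexity gives $g^T(\Pi\nu_i-\Pi\hat\nu_i)\ge0$. Hence
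\[
g^T(\nu_i-\hat\nu_i)=g^T(\nu_i-\Pi\nu_i)+g^T(\Pi\nu_i-\Pi\hat\nu_i)+|g|^2\ge(|g|^2-e^2)/2 .
\]
Sum over $i$ and apply Lemma \ref{lem:cal} to the test function \eqref{eq:g1}. The left side $V$ of the claimed inequality satisfies
$V\le nE\dist^2\{\nu(X),L_k(X)\}+c\{(V+1/n)\log(2nk)\}^{1/2}$. Solving for $V$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bound}}

Write $\chi_i=\chi(\hat\nu_i)$. From \eqref{eq:est}, $\xi_i-\Delta=M_i+b_i+\Gamma_i$, where
\begin{gather*}
M_i=\chi_iG(\hat\nu_i)^T(W_i-\nu_i)+\delta(X_i)-\Delta,\\
b_i=\chi_i\{\varphi(\nu_i,\hat\nu_i)-\delta(X_i)\},\qquad \Gamma_i=(1-\chi_i)\{\tilde\delta(X_i)-\delta(X_i)\}.
\end{gather*}
The $M_i$ are martingale differences with $EM_i^2\le c$, so $E|\sum_iM_i|\le c\sqrt n$.

\emph{Step 1: linearizing the bias.} Fix $x$ such that $F=F(x)$ is a Wald flat containing $\nu=\nu(x)$ and \eqref{eq:P} holds. For $v\in\B$, let $v^\dagger=\Pi_Fv$. We claim that
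\begin{equation}\label{eq:bias}
\big|\chi(v)\{\varphi(\nu,v)-\delta(\nu)\}-\chi(v)\{G(v)-G(v^\dagger)\}^T(\nu-v)\big|\le c\,|v-v^\dagger|^2 .
\end{equation}
We may assume $\chi(v)>0$, so that $|C(v)|>\epsilon/4$. The left side is at most $c$, so we may also assume that $|v-v^\dagger|$ is smaller than a constant depending on $(B,\epsilon)$. Choose this constant so that $|C|\ge\epsilon/8$ on the segment from $v$ to $v^\dagger$. On that segment $G=\nabla\delta$, and the Hessian of $\delta$ is bounded by $c$. Since $\delta$ is affine on $F$, and both $\nu$ and $v^\dagger$ lie in $F$, we have $\varphi(\nu,v^\dagger)=\delta(\nu)$. Therefore
\[
\varphi(\nu,v)-\delta(\nu)=\{G(v)-G(v^\dagger)\}^T(\nu-v)+\{\delta(v)-\delta(v^\dagger)-G(v^\dagger)^T(v-v^\dagger)\}.
\]
Taylor's theorem bounds the last term, and \eqref{eq:bias} follows.

\emph{Step 2: summing the bias.} We use chaining (Dudley, 1967). Fix $s\in[1/n,1]$ for which the expression defining $R_n$ is finite. Let $u_r=2^{-r}s$, and let $J$ be the least $r\ge0$ with $u_r\le1/n$. Then $u_J>1/(2n)$, and the indices $k_r=N(u_r)$, $0\le r\le J$, are finite and non-decreasing.

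Since $\nu(X)\in F(X)\cap\B$, we have $E\dist^2\{\nu(X),L_{k_0}(X)\}\le\rho(L_{k_0},F)^2\le s^2$. Lemma \ref{lem:track} and the triangle inequality give
\begin{equation}\label{eq:near}
E\sum_i\dist^2\{\hat\nu_i,L_{k_0}(X_i)\}+E\sum_i\dist^2\{\hat\nu_i,F(X_i)\}\le c\{ns^2+\ell_n(s)\}.
\end{equation}
This bounds the total error in \eqref{eq:bias}. For the linear term, telescope:
\[
\chi(v)\{G(v)-G(\Pi_Fv)\}=g_{0,k_0}+\sum_{r=1}^Jg_{k_{r-1},k_r}+\chi(v)\{G(\Pi_{L_{k_J}}v)-G(\Pi_Fv)\}.
\]
Evaluate each term at $(X_i,\hat\nu_i)$, take its inner product with $\nu_i-\hat\nu_i$, and sum over $i$. We bound the expected absolute value of each sum, using that $G$ is Lipschitz on $\{|v|\le3B\}$.
\begin{itemize}
\item For $g_{0,k_0}$, \eqref{eq:near} shows that $V_j\le c\{ns^2+\ell_n(s)\}$. Lemma \ref{lem:cal} gives the bound $c\{ns^2+\ell_n(s)\}$.
\item For $g_{k_{r-1},k_r}$, we have $\rho(L_{k_{r-1}},L_{k_r})\le3u_r$ and $1/n\le4nu_r^2$, so $V_j+1/n\le cnu_r^2$. As $\ell_n$ is non-increasing, Lemma \ref{lem:cal} gives the bound
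\[
c\sqrt n\,u_r\ell_n(u_r)^{1/2}\le c\sqrt n\int_{u_r/2}^{u_r}\ell_n(u)^{1/2}du .
\]
\item The last term contributes at most $cn\rho(L_{k_J},F)\le c$.
\end{itemize}
The intervals $(u_r/2,u_r]$ are disjoint and lie in $(1/(4n),s]$. Adding the bounds and minimizing over $s$ gives
\begin{equation}\label{eq:sumb}
E\Big|\sum_ib_i\Big|\le cnR_n .
\end{equation}

\emph{Step 3: proof of (i).} If $\chi_i<1$, then $|C(\hat\nu_i)|<\epsilon/2$. Since $C$ is Lipschitz on $\{|v|\le3B\}$, this implies $1-\chi_i\le c\dist^2\{\hat\nu_i,L_k(X_i)\}$ for every strong $L_k$. Also $|\Gamma_i|\le c(1-\chi_i)$. Lemma \ref{lem:track} yields $E\sum_i|\Gamma_i|\le cnR_n'$. Together with \eqref{eq:sumb}, this proves (i).

\emph{Step 4: proof of (ii).} Apply Lemma \ref{lem:track} to the singletons in the library. They approximate $\nu$ arbitrarily well, so
\begin{equation}\label{eq:cons}
E\sum_i|\hat\nu_i-\nu_i|^2=o(n).
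\end{equation}
Let $EIF_i$ be the influence function at observation $i$. Since $\chi(\nu_i)=1$,
\[
M_i-EIF_i=\{\chi(\hat\nu_i)G(\hat\nu_i)-\chi(\nu_i)G(\nu_i)\}^T(W_i-\nu_i).
\]
These are martingale differences with second moments at most $cE|\hat\nu_i-\nu_i|^2$. By \eqref{eq:cons}, their sum is $o_p(\sqrt n)$. By \eqref{eq:sumb}, so is $\sum_ib_i$.

If $R_n'=o(n^{-1/2})$, Step 3 shows that $\sum_i|\Gamma_i|=o_p(\sqrt n)$. For the other case, note that $1-\chi_i\le c|\hat\nu_i-\nu_i|^2$ because $|C(\nu_i)|\ge\epsilon$. Then \eqref{eq:cons} and the Cauchy--Schwarz inequality give
\[
\sum_i|\Gamma_i|\le\Big\{\sum_i(1-\chi_i)\Big\}^{1/2}\{n\Pn(\tilde\delta-\delta)^2\}^{1/2}=o_p(\sqrt n).
\]
This proves \eqref{eq:lin}.

Finally, $b_i$ is bounded, and Taylor's theorem applies when $\hat\nu_i$ is near $\nu_i$. Thus $b_i^2+\Gamma_i^2\le c|\hat\nu_i-\nu_i|^2$. It follows from \eqref{eq:cons} that $n^{-1}\sum_i(\xi_i-\Delta-EIF_i)^2\to0$ in probability. The law of large numbers for the $EIF_i$ now gives consistency of the sample variance. \qed

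\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Discretizing a class.} For a parametric class, list the functions $\theta(\cdot;\beta)$ with $\beta\in2^{-r}\mathbb Z^p\cap[-r,r]^p$, for $r=1,2,\ldots$ in turn. For a H\"older ball, list minimal $2^{-r}$-nets in the supremum norm. A minimal $u$-net has log-cardinality $O(u^{-d/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Call the listed functions candidates. If the model is correct, the first candidate within root mean square distance $u\le1$ of $\theta_0$ has a position whose logarithm is
\begin{equation}\label{eq:ent}
O\{\log(2/u)\}\quad\text{or}\quad O(u^{-d/\alpha}),
\end{equation}
respectively. In this proof, constants in $O(\cdot)$ may depend on the law and on the working model.

\emph{From candidates to flats.} For a given working model, let $\Theta$ be the set of values of $\theta$ that arise from a point $v\in\B$ with $|C(v)|\ge\epsilon$ and a permitted index. If $t=m$ is prescribed, the only permitted index is $m(v)$. The set $\Theta$ is compact, and it contains $\theta_0(X)$ almost surely when the model is correct. Replace each value of each candidate by a nearest point of $\Theta$, chosen measurably. This at most doubles its distance from $\theta_0(X)$.

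Each $\theta\in\Theta$ defines a flat $F_\theta=\{v:\Lambda_\theta v=e_\theta\}$ that meets $\B$. The entries of $\Lambda_\theta$ and $e_\theta$ are polynomials in $\theta$, read from Table \ref{tab:flats}. By the dimensions in Theorem \ref{thm:class}(i), $\Lambda_\theta$ has full row rank. Hence
\[
\Pi_{F_\theta}v=v-\Lambda_\theta^T(\Lambda_\theta\Lambda_\theta^T)^{-1}(\Lambda_\theta v-e_\theta)
\]
is smooth in $\theta$ on a neighbourhood of $\Theta$. It is therefore Lipschitz on $\Theta$, uniformly in $v\in\B$. With $F=F_{\theta_0(\cdot)}$, every candidate $\theta(\cdot)$ satisfies
\begin{equation}\label{eq:lip}
\rho(F_{\theta(\cdot)},F)^2=O\{E|\theta(X)-\theta_0(X)|^2\}.
\end{equation}

\emph{Strong sets.} For the models in (a), $C$ is one of the components, so $F_{\theta(\cdot)}$ is itself strong. For a candidate of type 4 or 5, truncate $a_1(x)$ to $[0,1]$ and define, for $\sigma=\pm1$,
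\[
L^\sigma(x)=\{v:\ v_D=a_1(x),\ \ \sigma(v_{DZ}-a_1(x)v_Z)\ge\epsilon\}.
\]
This set is closed, convex and strong. It meets $\B$ at the point with $v_D=a_1(x)$, $v_{DZ}=\sigma\epsilon$ and other coordinates zero. Suppose that $C(x)$ has sign $\sigma$. In $\nu(x)$, replace $v_D$ by $a_1(x)$ and add $\{a_1(x)-m(x)\}\pi(x)$ to $v_{DZ}$. The resulting point lies in $L^\sigma(x)$, so
\begin{equation}\label{eq:strong}
\dist^2\{\nu(x),L^\sigma(x)\}\le2\{a_1(x)-m(x)\}^2 .
\end{equation}
For type 3, exchange the roles of $D$ and $Z$.

\emph{The library.} Each candidate has produced at most three working sets. Place these in the odd positions by diagonal enumeration, so that the sets from candidate $k$ of model $j$ have index at most $c(j+k)^2$. The library does not depend on the law. For a correct model, \eqref{eq:lip} shows that $\log N(u)$ also obeys \eqref{eq:ent}.

In the parametric case, $s=n^{-1/2}$ gives $R_n=O(n^{-1}\log n)$. In the H\"older case, $s=n^{-\alpha/(2\alpha+d)}$ gives $R_n=O(n^{-2\alpha/(2\alpha+d)})$. Both are $o(n^{-1/2})$, since $\alpha>d/2$. The first candidate within distance $s$ of $\theta_0$ gives the same orders for $R_n'$, through \eqref{eq:lip} under (a) and through \eqref{eq:strong} under (b). Under (c) no bound on $R'_n$ is needed. Theorem \ref{thm:bound}(ii) completes the proof. \qed

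\subsection{Proof of Theorem \ref{thm:K}}

\emph{Upper bound.} Apply the construction of Appendix \ref{app:main} with one candidate for each model, and place the resulting working sets in the first odd positions. The correct flat, and a strong set containing $\nu(X)$, then have index at most $6K$. Taking $s=1/n$ gives $R_n+R_n'\le c\log(2nK)/n$. By Theorem \ref{thm:bound}(i), the error is at most $c(n^{-1/2}+n^{-1}\log K)$. When $\log K>n$, the estimator 0 has error at most $c$.

\emph{Lower bound.} We use Le Cam's mixture method. In the notation of Remark \ref{rem:simpson}, for $|b|\le1/8$ let
\[
Q_b(y,d,z)=\tfrac18\{1+\bar z\bar d/2+b\,\bar z(\bar d+\bar y)\}.
\]
This distribution has $C=(1+2b)/8>\epsilon$ and $\delta=2b/(1+2b)$. Direct summation gives
\[
\sum_{y,d,z}Q_bQ_{b'}/Q_0=1+8bb'/3 .
\]
Let $X$ be uniform on $[0,1]$, and let $P_0$ have $Q_x\equiv Q_0$, so that $\Delta=0$.

Suppose that some other laws share a value $\Delta=\Delta_1$, and that the average of their $n$-fold products has chi-squared divergence at most 1 from $P_0^n$. The total variation distance is then at most $1/2$. Since $|\check\Delta|+|\check\Delta-\Delta_1|\ge|\Delta_1|$, every estimator has mean absolute error at least $|\Delta_1|/4$ under $P_0$ or one of the other laws. We apply this twice.

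First take one other law, with $Q_x\equiv Q_b$ and $b=1/(8\sqrt n)$. The divergence is at most $e^{1/24}-1$, and $\Delta_1\ge b$.

Next let $\sigma_1,\ldots,\sigma_{K-1}$ be the Rademacher functions on $[0,1]$. They take values $\pm1$, have mean zero and are orthogonal. Let $P_k$ have $Q_x=Q_{b\sigma_k(x)}$, where $b^2=\min\{1/64,\,3\log K/(8n)\}$. Each $P_k$ has $\Delta_1=-4b^2/(1-4b^2)$. By orthogonality, the divergence equals
\[
\frac{(1+8b^2/3)^n-1}{K-1}\le1 .
\]

Each law used here satisfies a simple model of any prescribed type, obtained by taking the flat of that type through $\nu(x)$. Each construction involves at most $K$ laws. Hence $r(n,K)$ is at least a constant multiple of both $n^{-1/2}$ and $\min(1,n^{-1}\log K)$, and so of their sum. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ai, C., Huang, L. and Zhang, Z. (2018). A simple and efficient estimation of the average treatment effect in the presence of unmeasured confounders. arXiv:1807.05678.

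Aliprantis, C. D. and Border, K. C. (2006). \emph{Infinite Dimensional Analysis}, 3rd ed. Springer.

Amari, S. and Kawanabe, M. (1997). Information geometry of estimating functions in semi-parametric statistical models. \emph{Bernoulli}, 3, 29--54.

Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika}, 104, 863--880.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.}, 45, 615--646.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 1148--1185.

Chen, S. and Cui, Y. (2026). Estimating average treatment effects with projected instrumental variables. arXiv:2611.00705.

Chen, S., Zhang, P. and Cui, Y. (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

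Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010). Supermartingales in prediction with expert advice. \emph{Theoret. Comput. Sci.}, 411, 2647--2669.

Cui, Y. and Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. \emph{J. Amer. Statist. Assoc.}, 116, 162--173.

Dong, M., Liu, L., Tang, D., Liu, G., Xu, W. and Wang, L. (2025). Average treatment effect estimation with non-binary instrumental variables. arXiv:2510.14368.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1, 290--330.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika}, 100, 417--430.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proc. Natl. Acad. Sci.}, 119, e2108097119.

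Levis, A. W., Kennedy, E. H. and Keele, L. (2024). Nonparametric identification and efficient estimation of causal effects with instrumental variables. arXiv:2402.09332.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.}, 44, 713--742.

Okui, R., Small, D. S., Tan, Z. and Robins, J. M. (2012). Doubly robust instrumental variable regression. \emph{Statist. Sinica}, 22, 173--205.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.}, 16, 285--319.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statist. Sci.}, 22, 544--559.

Syrgkanis, V., Lei, V., Oprescu, M., Hei, M., Battocchi, K. and Lewis, G. (2019). Machine learning estimation of heterogeneous treatment effects with instruments. \emph{Adv. Neural Inf. Process. Syst.}, 32.

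van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vermeulen, K. and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. \emph{J. Amer. Statist. Assoc.}, 110, 1024--1036.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \emph{Proc. Tenth International Workshop on Artificial Intelligence and Statistics}.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{J. R. Statist. Soc. B}, 80, 531--550. arXiv:1611.09925.

Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.

\endgroup
\end{document}
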